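\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf On the smallest mean of uniparametric stopping models closed under pgf composition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Stopping models closed under composition of probability generating functions (pgfs) lead to statistically stable generalizations of the Marshall-Olkin extension. We consider those that are supported on the positive integers and indexed by $\theta=\Pr(N=1)$ over an interval $(0,\theta_0]$. Their mean is $\theta^{-\gamma}$, with $\gamma=1$ for the geometric model and $\gamma\ge1$ for all the examples of Valero and Ginebra (2024). We prove that the possible exponents are exactly those larger than $1/2$. We also prove that, for $1/2<\gamma\le1$, the supremum of the possible values of $\theta_0$ is within absolute constant factors of $(2\gamma-1)^3$. Hence the infimum of the means compatible with $\Pr(N=1)=\theta$ in this class exceeds $\theta^{-1/2}$ by a quantity of exact order $\theta^{-1/6}\log(1/\theta)$. The models that attain these orders have pgfs in closed form, and the constructions of Valero and Ginebra (2024) cannot produce them from any model containing the identity.

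\section{Introduction}

When the largest flood of a year, or the lifetime of a parallel system, is modeled as the maximum of a random number $N$ of independent observations with cdf $F_X$, its cdf is $h_N(F_X)$, where $h_N$ is the pgf of $N$. Two features of $N$ govern the tails of that distribution. The lower tail of $X$ gets multiplied by $\Pr(N=1)$, and the upper tail gets multiplied by $E[N]$. In the extension of Marshall and Olkin (1997), where $N$ is geometric, these two factors are reciprocal.

Valero and Ginebra (2024) show that any uniparametric stopping model closed under pgf composition can take the place of the geometric. Combining its stopped maxima with their inverses gives an extension that is statistically stable, meaning that a second application adds nothing. Valero and Ginebra (2026) show that, under smoothness and connectedness assumptions, these are the only finite-dimensional closed models on the positive integers, and they describe all those containing the identity variable $N_I=1$. They also attach to each model a threshold, determined by its Koenigs function, which limits how large $\Pr(N=1)$ can be. Models without $N_I$ give stable extensions as well, but they are much less well understood.

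Here we ask how far one can move from the geometric balance between the two tails by giving up $N_I$. Every closed model that contains $N_I$ has $E[N]\ge1/\Pr(N=1)$, and the known ways of building new closed models preserve this inequality. It turns out that the inequality can fail, but only down to a square root: apart from $N_I$, one always has
$$E[N]>\Pr(N=1)^{-1/2}.$$
Every exponent above $1/2$ occurs. As the exponent approaches $1/2$ the whole model is pushed away from $N_I$, and we determine the exact order at which that happens.

The closest work outside those two papers concerns branching processes. A closed model containing $N_I$ is the family of laws of a continuous time Markov branching process without deaths. Karlin and McGregor (1968) study when a given pgf belongs to a continuous time process by comparing its linearizations at its two fixed points, and that comparison is pursued in Dubuc (1982) and Biggins and Bingham (1991). Bunge (1996) and Sarantsev (2026) describe commuting semigroups of pgfs through the Laplace transform of the limit variable of the process. Our lower bound starts from these ideas. Our examples are perturbations of a family that goes back to Zolotarev (1957) and is studied in Sagitov and Lindo (2015). We have not found the threshold $1/2$, the cubic rate, or a closed model with exponent below $1$ in the earlier literature.

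Section 2 defines the exponent and computes it for the known constructions. Section 3 states the lower bound and presents the models that match it, and Section 4 draws the consequences. The two main theorems are proved in Appendices 1 and 2.

\section{The exponent of a stopping model closed under pgf composition}

\subsection{Closed models and the tails of their extensions}

\begin{definition}
A closed model is a family $\mathcal N=\{N_\theta:\theta\in(0,\theta_0]\}$ of positive integer valued random variables, with $0<\theta_0\le1$, such that $\Pr(N_\theta=1)=\theta$ and such that their pgfs satisfy $h_\theta\circ h_{\theta'}=h_{\theta\theta'}$.
\end{definition}

This is the form that Theorems 1 and 2 of Valero and Ginebra (2024) give to the models ``uniparametric and closed under pgf composition'', with $\eta_0=-\log\theta_0$ in their notation. The model contains $N_I$ exactly when $\theta_0=1$.

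Let $\D$ be the open unit disc. The next result is standard, and its first part is in Section 3 of Valero and Ginebra (2026).

\begin{proposition}
For every closed model there is a function $K(t)=t+\cdots$, holomorphic on $\D$ and with non-negative Taylor coefficients, such that $K\circ h_\theta=\theta K$ for all $\theta$. It maps $[0,1)$ onto $[0,\infty)$, and on that interval $h_\theta=\Phi(\theta K)$, where $\Phi=K^{-1}$. Furthermore, there is a $\gamma\in(0,\infty]$ such that
$$E[N_\theta]=\theta^{-\gamma}\quad\mbox{for all }\theta<1\mbox{ in the parameter space.}$$
\end{proposition}
{\sl Proof:} Fix $\tau<1$ in the parameter space. Koenigs' theorem (Shapiro, 1993, Chapter 6) states that if $h:\D\to\D$ is holomorphic, with $h(0)=0$ and $0<|h'(0)|<1$, then $h^{\circ n}/h'(0)^n$ converges locally uniformly. Let $K$ be this limit for $h_\tau$. Its coefficients are non-negative, and
$$K\circ h_\theta=\lim_n\tau^{-n}\,h_\theta\circ h_\tau^{\circ n}=\theta K.$$
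Letting $t\uparrow1$ gives $K(1-)=\tau K(1-)$, and so $K(1-)=\infty$.

The mean is multiplicative in $\theta$ by the chain rule. It is non-increasing in $\theta$ because $h_\theta=\Phi(\theta K)$ increases with $\theta$, and it exceeds $1$ when $\theta<1$. Hence it is either infinite for all $\theta<1$ or a negative power of $\theta$. \hfill$\square$

\begin{definition}
The number $\gamma$ in Proposition 1 is the exponent of the closed model.
\end{definition}

The stable extension based on $\mathcal N$-stopped maxima and their inverses consists of the cdfs
$$F_Y=h_{\theta_1}\circ h_{\theta_2}^{-1}(F_X)=\Phi(\theta K(F_X)),\qquad\theta=\theta_1/\theta_2\in(0,\infty).$$
When $\gamma$ is finite, $F_Y/F_X\to\theta$ as $F_X\to0$, and $(1-F_Y)/(1-F_X)\to\theta^{-\gamma}$ as $F_X\to1$. Thus the exponent is the rate at which the extension trades one tail for the other.

\subsection{Which exponents do the known constructions give?}

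\textbf{Example 2.1:} For a given $\alpha\in(0,1]$, the pgfs
$$h_\theta(t)=1-\left(1-\theta+\theta(1-t)^{-\alpha}\right)^{-1/\alpha},\qquad\theta\in(0,1],$$
form a closed model with $\gamma=1/\alpha$, which is the geometric model when $\alpha=1$. This is Zolotarev's family, and Example 6.6 of Valero and Ginebra (2024). The model with pgfs $1-(1-t)^\theta$ has $\gamma=\infty$. Hence every exponent in $[1,\infty]$ occurs with $\theta_0=1$.

Valero and Ginebra (2024) give two ways of obtaining new closed models. Their Proposition 3 takes pgfs $g_1,g_2$ with $g_1\circ g_2=h_\tau$ and forms $g_2\circ h_{\theta/\tau}\circ g_1$. Their Proposition 4 forms $(h_\theta(t^k))^{1/k}$ for a positive integer $k$. The following elementary observation shows what these can reach.

\begin{proposition}
A closed model that contains $N_I$ has $\gamma\ge1$, with equality only for the geometric model. Every closed model obtained from it through any number of uses of the two constructions above also has $\gamma\ge1$.
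\end{proposition}
{\sl Proof:} One has $\theta^{-\gamma}\ge2-\theta+\Pr(N_\theta\ge3)$, and letting $\theta\uparrow1$ gives $\gamma\ge1$. If $\gamma=1$, the same inequality gives $h_\theta(t)=\theta t+(1-\theta)t^2+O((1-\theta)^2)$. Differentiating $K\circ h_\theta=\theta K$ at $\theta=1$ then yields $t(1-t)K'=K$. So $K=t/(1-t)$, which corresponds to the geometric model. By the chain rule, the first construction preserves $\gamma$ and the second one multiplies it by $k$. \hfill$\square$

\textbf{Example 2.2:} The iterates of the single pgf $\tau t+(1-\tau)t^2$ form a discrete family closed under composition. On it, $E[N]=\Pr(N=1)^{-\gamma}$ with $\gamma=\log(2-\tau)/\log(1/\tau)$, which can be any number in $(0,1)$. Therefore a positive lower bound on $\gamma$ has to use that the parameter space is an interval.

\section{How small can the exponent be?}

\subsection{A lower bound for all closed models}

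The following result is proved in Appendix 1. It requires no assumption beyond Definition 1.

\begin{theorem}
There is an absolute constant $C_1$ such that every closed model satisfies
$$\gamma>\frac12\qquad\mbox{and}\qquad\theta_0\le C_1(2\gamma-1)^3.$$
\end{theorem}

The proof compares two estimates for the limit in law, $W$, of $N_\theta$ rescaled as $\theta\to0$. The function $\Phi$ cannot be continued to the whole plane with values in $\D$, and when $\gamma$ is near $1/2$ the obstruction lies close to the region where the Laplace transform of $W$ is defined. That forces a truncated second moment of $W$ to be large. On the other hand, $K$ has to omit a ray whose starting point depends on $\theta_0$, and that forces a truncated second moment of $W$ to be small.

\subsection{Stopping models that match the bound}

Given $\gamma\in(1/2,1)$ and a small $\lambda>0$, let
\begin{equation}\label{par}
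a=\frac1{2\gamma},\qquad c=1-a,\qquad\kappa=\lambda\sqrt c,\qquad\mu=\lambda^2\sqrt c,\qquad\eps=\mu^a.
\end{equation}
Consider the increasing bijection of $[0,1]$
$$G(u)=\frac{u+\kappa^2\big(\sqrt{1+u/\kappa}-1\big)}{D},\qquad D=1+\kappa^2\big(\sqrt{1+1/\kappa}-1\big).$$
Solving a quadratic equation shows that, with $d=1+\kappa/2$, its inverse is
\begin{equation}\label{J}
J(u)=Du-\kappa^2\big(\sqrt{d^2+Du/\kappa}-d\big)=Du\left(1-\frac{\kappa}{d+\sqrt{d^2+Du/\kappa}}\right).
\end{equation}
Finally, let $z(t)=J(1-t)^{-a}$ and
\begin{equation}\label{model}
h_\theta(t)=1-G\left(\Big[1-\eps+\sqrt{(1-\theta)\eps^2+\theta\,(z(t)-1+\eps)^2}\,\Big]^{-1/a}\right).
\end{equation}

\begin{theorem}
There is an absolute constant $\lambda>0$ such that, for every $\gamma\in(1/2,1)$, the functions (\ref{model}) with $0<\theta\le\lambda^8c^3$ are the pgfs of a closed model with exponent $\gamma$. In particular, this model has $\theta_0\ge C_2(2\gamma-1)^3$, with $C_2=\lambda^8/8$.
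\end{theorem}

The algebraic part is immediate. The function
$$\widetilde K=(z-1)(z-1+2\eps)$$
is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and (\ref{model}) says that $\widetilde K\circ h_\theta=\theta\widetilde K$. Hence $h_\theta(0)=0$, $h_\theta(1-)=1$ and $h_\theta\circ h_{\theta'}=h_{\theta\theta'}$. Since $\widetilde K'(0)>0$, one has $h_\theta'(0)=\theta$. Since $\widetilde K(t)$ is asymptotic to a multiple of $(1-t)^{-2a}$, one has $1-h_\theta(t)\sim\theta^{-\gamma}(1-t)$ as $t\uparrow1$. Also, $c\ge(2\gamma-1)/2$. What remains is to show that all the Taylor coefficients of $h_\theta$ are non-negative, and that is done in Appendix 2.

If one set $\eps=0$ and $G(u)=u$, then (\ref{model}) would be Example 2.1 with $\alpha=a$ and with parameter $\sqrt\theta$. Taking $\eps>0$ leaves the mean unchanged and lowers $\Pr(N=1)$ from $\sqrt\theta$ to $\theta$, which halves the exponent. It also creates two complex branch points, which add an oscillating term to the probabilities. The role of $G$ is to add just enough mass to the upper tail to dominate that term.

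\section{Consequences for stopping models and for their extensions}

\subsection{Which means are compatible with closure?}

\begin{corollary}
The set of exponents of closed models is $(1/2,\infty]$. If $\Theta(\gamma)$ is the supremum of $\theta_0$ over the closed models with exponent $\gamma$, then $\Theta(\gamma)=1$ for $\gamma\ge1$, and
$$C_2(2\gamma-1)^3\le\Theta(\gamma)\le C_1(2\gamma-1)^3\qquad\mbox{for }1/2<\gamma\le1.$$
\end{corollary}
This follows from Theorems 1 and 2 and Example 2.1. In terms of $\eta=-\log\theta$, the infimum of the possible lower limits $\eta_0$ of the parameter space is $3\log(1/(2\gamma-1))+O(1)$ on that range. By Proposition 2, the models in Theorem 2 cannot be obtained from a model containing $N_I$ through the constructions in Section 2.2.

\begin{corollary}
Let $m(\theta)$ be the infimum of $E[N]$ over all the members $N$ of closed models with $\Pr(N=1)=\theta$. There is an absolute constant $C$ such that, for all $\theta\in(0,1)$,
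$$C^{-1}\theta^{-1/6}\log(1/\theta)\le m(\theta)-\theta^{-1/2}\le C\,\theta^{-1/6}\log(1/\theta).$$
\end{corollary}
{\sl Proof:} By Theorem 1, a closed model containing such an $N$ has $2\gamma-1\ge(\theta/C_1)^{1/3}$. By Theorem 2, or by using the geometric model, there is one with $2\gamma-1=\min\{1,(\theta/C_2)^{1/3}\}$. Now use
$$\theta^{-\gamma}-\theta^{-1/2}=\theta^{-1/2}\big(e^{(\gamma-1/2)\log(1/\theta)}-1\big)$$
and the fact that $\theta^{1/3}\log(1/\theta)$ is bounded. \hfill$\square$

\subsection{What happens with extreme reversible stopping models?}

In Valero and Ginebra (2024), a pair $(N,N^*)$ is called extreme reversible when $h_{N^*}(t)=1-h_N^{-1}(1-t)$. In that case $\Pr(N^*=1)=1/E[N]$ and $E[N^*]=1/\Pr(N=1)$. Applying Theorem 1 to both variables bounds the mean from both sides.

\begin{corollary}
If $(N,N^*)$ is extreme reversible, $N\ne N_I$, and each of the two variables belongs to a closed model, then
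$$\Pr(N=1)^{-1/2}<E[N]<\Pr(N=1)^{-2}.$$
\end{corollary}

\begin{remark}
The models in Theorem 2 also show that Proposition 4 of Valero and Ginebra (2024) needs an additional hypothesis. The pgf (\ref{model}) has a simple zero at the point of $(-1,0)$ where $z=1-2\eps$. Hence $h_\theta(t^k)$ has simple zeros in $\D$, and for $k\ge2$ its $k$-th root is not a pgf.
\end{remark}

\section{Final comments}

Dropping $N_I$ from a closed stopping model widens the range of tail behavior of the corresponding stable extension from $\gamma\ge1$ to $\gamma>1/2$, and no further. The price is a restriction of $\Pr(N=1)$ to values at most of order $(2\gamma-1)^3$. That restriction matters when $N$ is meant to be an actual number of events. It does not restrict the extension based on stopped maxima and their inverses, whose parameter always ranges over $(0,\infty)$.

Both proofs contain a compactness step, and we have not computed numerical values for $C_1$ or $\lambda$. We do not know whether $\Theta(\gamma)/(2\gamma-1)^3$ converges as $\gamma\downarrow1/2$, or whether the exponents in Corollary 3 are the best possible for reversible pairs.

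\section*{Appendix 1: Proof of Theorem 1}

There is nothing to prove when $\gamma\ge1$, provided that $C_1\ge1$. So let $\gamma<1$ and $\rho=1/\gamma$. The letter $C$ denotes positive absolute constants that may change from line to line.

Let $R$ be the largest radius such that $\Phi$ extends holomorphically to $\{|x|<R\}$ with values in $\D$. It is positive because $K'(0)=1$, and it is at most $1$ by the Schwarz lemma. On that disc, $K(\Phi(x))=x$. By compactness, there is a point $x_0$ with $|x_0|=R$ such that $\Phi$ has no holomorphic $\D$-valued extension to a neighborhood of $x_0$. Since $\Phi$ has real coefficients, one can take $x_0=Re^{-i\omega}$ with $0\le\omega\le\pi$. Let $\psi=K/R$.

\begin{lemma}
On $\D$, the function $\psi$ omits the ray $\{re^{-i\omega}:r\ge1/\theta_0\}$.
\end{lemma}
{\sl Proof:} We first check that
\begin{equation}\label{lift}
h_\theta(t)=\Phi(\theta K(t))\quad\mbox{whenever }t\in\D,\ \theta\le\theta_0\mbox{ and }|\theta K(t)|<R.
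\end{equation}
Set $h_0=0$. The functions $h_\tau$ are bounded by $1$ on $\D$ and are continuous in $\tau$ at each point of $[0,1)$. By Vitali's theorem, $\tau\mapsto h_\tau(t)$ is continuous on $[0,\theta]$. This path and the path $\tau\mapsto\Phi(\tau K(t))$ start at $0$ and have the same image under $K$, and $K'$ does not vanish along the second one. The set where they agree is therefore open and closed in $[0,\theta]$, which proves (\ref{lift}).

Suppose that $\psi(\D)$ meets the ray. Since $\psi(\D)$ is open and $\psi$ has countably many critical values, there are $t_0\in\D$ and $\theta\le\theta_0$ with $\theta K(t_0)=x_0$ and $K'(t_0)\ne0$. Let $T$ be the local inverse of $\theta K$ with $T(x_0)=t_0$. Then $h_\theta\circ T$ is holomorphic and $\D$-valued near $x_0$, and by (\ref{lift}) it agrees with $\Phi$ where $|x|<R$. This contradicts the choice of $x_0$. \hfill$\square$

The next lemma is a version of classical facts about supercritical branching processes (Athreya and Ney, 1972, Chapter I). The identity (\ref{KM}) expresses the constancy of the Karlin-McGregor function.

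\begin{lemma}
There is a random variable $W$ with values in $(0,\infty)$ whose Laplace transform is $L(s)=\Phi(Rs^{-\rho})$ for $s>0$. It satisfies
\begin{equation}\label{KM}
\psi(L(s))=s^{-\rho}\qquad\mbox{for }\re s>0.
\end{equation}
\end{lemma}
{\sl Proof:} With $t=\Phi(x)$ and $x\to\infty$,
$$\frac{1-\Phi(\theta x)}{1-\Phi(x)}=\frac{1-h_\theta(t)}{1-t}\longrightarrow\theta^{-\gamma}$$
for $\theta\le\theta_0$. Taking ratios, the left side has this limit for all $\theta>0$. So the monotone function $1-\Phi$ is regularly varying with index $-\gamma$, and its inverse is regularly varying at $0$ with index $-\rho$. That gives $K(e^{-su})/K(e^{-u})\to s^{-\rho}$ as $u\downarrow0$. Choosing $\theta=R/K(e^{-u})$,
$$E[e^{-suN_\theta}]=\Phi(\theta K(e^{-su}))\longrightarrow\Phi(Rs^{-\rho}).$$
The limit tends to $1$ as $s\to0$ and to $0$ as $s\to\infty$, so the continuity theorem for Laplace transforms provides $W$. Finally, $L$ maps the right half-plane into $\D$, and (\ref{KM}) follows by analytic continuation. \hfill$\square$

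By (\ref{KM}), $\psi$ takes every non-zero value with argument in $(-\pi\rho/2,\pi\rho/2)$. Together with Lemma 1, this gives
\begin{equation}\label{angle}
\pi\rho/2\le\omega\le\pi,
\end{equation}
and in particular $\rho\le2$. Analytic continuation and the Schwarz lemma also give
\begin{equation}\label{outer}
L(s)=\Phi(Rs^{-\rho})\quad\mbox{and}\quad|L(s)|\le|s|^{-\rho}\qquad\mbox{for }\re s>0,\ |s|>1.
\end{equation}

In the rest of this appendix, $c$ is any number in $(0,1/2]$ with $c\ge1-\rho/2$, so that the interval in (\ref{angle}) has length at most $\pi c$. Let
$$V(y)=E[\min(1,y^2W^2)],\qquad y_0=(\theta_0/2)^{1/\rho}.$$
Note that $V(y)$ is non-decreasing, that $V(y)/y^2$ is non-increasing, and that $1-L(y)\le\sqrt{V(y)}$.

\begin{lemma}
$V(y_0)\le Cc^2$.
\end{lemma}
{\sl Proof:} Let $0<y\le y_0$. By Lemma 1, the function $f=2y^\rho e^{i(\omega-\pi)}\psi$ omits $(-\infty,-1]$, and so $P=\sqrt{1+f}$ maps $\D$ into the right half-plane. Let $t_1=L(y)$ and $t_2=L(ye^{i\beta})$, with $0<\beta<\pi/2$. The Schwarz-Pick lemma gives
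$$\frac{(1-t_1^2)(1-|t_2|^2)}{|1-t_1t_2|^2}\le\frac{4\,\re P(t_1)\,\re P(t_2)}{|\overline{P(t_1)}+P(t_2)|^2}\le\frac{4\,\re P(t_2)}{\re P(t_1)}.$$
By (\ref{KM}), $f(t_1)=2e^{i(\omega-\pi)}$ has non-negative real part, and so $\re P(t_1)\ge1$. Both factors of $P^2+1=(P-i)(P+i)$ have modulus at least $\re P$, and one of them has modulus at least $1$. Hence, as $\beta\uparrow\pi/2$,
$$\re P(t_2)\le|2+f(t_2)|\longrightarrow|2-2e^{i(\omega-\pi\rho/2)}|\le2\pi c.$$
Moreover $|1-t_2|\le2E[\min(1,yW)]\le4(1-t_1)$, so that $|1-t_1t_2|\le5(1-t_1)$. It follows that
$$1-|L(iy)|^2\le Cc\,(1-L(y))\le Cc\sqrt{V(y_0)}.$$
The left side is $E[1-\cos(y(W-W'))]$, where $W'$ is an independent copy of $W$. Averaging over $y\in(0,y_0)$ and using $1-(\sin x)/x\ge C^{-1}\min(1,x^2)$,
\begin{equation}\label{sym}
E[\min(1,y_0^2(W-W')^2)]\le Cc\sqrt{V(y_0)}.
\end{equation}

It remains to remove $W'$. Let $M$ be a median of $W$, so that $L(1/M)\ge1/(2e)$. Since $\Phi$ is concave, with $\Phi(0)=0$, and since $\rho\le2$,
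$$\frac1{800e}\le20^{-\rho}L(1/M)\le L(20/M)\le\Pr(W\le M/2)+e^{-10}.$$
Thus $\Pr(W\le M/2)\ge10^{-4}$. On the event $\{W\ge M,\ W'\le M/2\}$ one has $W-W'\ge W/2$, and the event $\{W\ge M\}$ contributes at least half of the expectation that defines $V(y_0)$. So the left side of (\ref{sym}) is at least $10^{-4}V(y_0)/8$, and the lemma follows. \hfill$\square$

\begin{lemma}
There is an absolute constant $c_0>0$ such that $V(c)\ge c_0c$ whenever $c\le c_0$.
\end{lemma}
{\sl Proof:} Otherwise there is a sequence of closed models, and of admissible values of $c$, with $c\to0$ and $V(c)=o(c)$. All limits below are taken along this sequence, on which $\rho\to2$. We show that $\Phi$ can eventually be extended across $x_0$.

\emph{Step 1: bounds on $\psi$ and $L$.} For each fixed $A\ge1$ one has $V(A\sqrt c)\le A^2V(c)/c\to0$, and so $L(A\sqrt c)\to1$. For fixed $r<1$, (\ref{KM}) then gives $\psi(r)\le(A\sqrt c)^{-\rho}\le1/(A^2c)$ eventually. Since $A$ is arbitrary and $\psi$ has non-negative coefficients, Cauchy's estimates yield
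\begin{equation}\label{psib}
\sup_{|t|\le0.95}|\psi^{(k)}(t)|=o(1/c)\qquad\mbox{for each fixed }k.
\end{equation}
For $\re s\ge c/2$, both $|L''(s)|$ and $|L'(s)|^2$ are at most $E[W^2e^{-cW/2}]\le CV(c)/c^2$. So, uniformly on that half-plane,
\begin{equation}\label{Lb}
|L''(s)|=o(1/c)\qquad\mbox{and}\qquad|L'(s)|^2=o(1/c).
\end{equation}
Let $s_1=c+i$, $t_1=L(s_1)$ and $\Lambda=L'(s_1)$. By (\ref{outer}) and continuity, $|L(2i)|\le1/2$. The inequality $1-\cos2x\le4(1-\cos x)$, applied to $W-W'$, gives $1-|L(2i)|^2\le4(1-|L(i)|^2)$, and so $|L(i)|^2\le13/16$. Since $|t_1-L(i)|\le1-L(c)\to0$, eventually $|t_1|\le0.92$.

\emph{Step 2: $\psi$ is almost affine near $t_1$.} Differentiating (\ref{KM}) gives $\psi'(t_1)\Lambda=-\rho s_1^{-\rho-1}\to-2i$. In particular $\Lambda\ne0$, and $c\Lambda\to0$ by (\ref{Lb}). The function
$$f(z)=\frac{\psi(t_1+c\Lambda z)-\psi(t_1)}{c}$$
is eventually defined on any given compact set, with $f(0)=0$ and $f'(0)\to-2i$. By (\ref{psib}), $f^{(k)}=o(c^{k-2}|\Lambda|^k)$ on compact sets for $k\ge1$. We claim that $f(z)\to-2iz$ locally uniformly on $\mathbb C$. It is enough to consider subsequences of the following two kinds.

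If $|\Lambda|\le1$, then $f''\to0$, and the claim follows.

If $|\Lambda|\ge1$, let $\ell(w)=(L(s_1+cw)-t_1)/(c\Lambda)$ for $|w|\le1/2$. Then $\ell(0)=0$, $\ell'(0)=1$ and $\ell''\to0$ by (\ref{Lb}), so $\ell(w)\to w$ uniformly. Also, uniformly,
$$f(\ell(w))=\frac{(s_1+cw)^{-\rho}-s_1^{-\rho}}{c}\longrightarrow-2iw.$$
By Rouch\'e's theorem the image of $\ell$ eventually contains $\{|z|\le1/4\}$, and so $f(z)\to-2iz$ uniformly there. Hence $f''(0)\to0$ and $f'''(0)\to0$. On compact sets $f^{(4)}=o((c|\Lambda|^2)^2)\to0$, by (\ref{Lb}), and the claim follows from Taylor's formula.

\emph{Step 3: the extension.} By the claim, $f$ is eventually injective on $\{|z|<4\}$, with an image that contains the disc of center $0$ and radius $6$. Thus $\psi$ has a holomorphic $\D$-valued right inverse on the disc $B$ of center $s_1^{-\rho}$ and radius $6c$, taking the value $t_1$ at the center. That center lies in $\D$, and by (\ref{outer}) the function $x\mapsto\Phi(Rx)$ is a right inverse of $\psi$ on $\D$ with the same value there. The two inverses agree near the center, and therefore on the convex set $B\cap\D$. But
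$$|s_1^{-\rho}-e^{-i\omega}|\le|s_1^{-\rho}-i^{-\rho}|+|e^{-i\pi\rho/2}-e^{-i\omega}|\le2c+\pi c<6c.$$
So $\Phi$ extends to a neighborhood of $x_0$ with values in $\D$, which is a contradiction. \hfill$\square$

{\sl Proof of Theorem 1:} Suppose first that $c$ is below a sufficiently small absolute constant. Then $y_0<c$, because otherwise Lemmas 3 and 4 would give $c_0c\le V(c)\le V(y_0)\le Cc^2$. Therefore
$$Cc^2\ge V(y_0)\ge(y_0/c)^2V(c)\ge c_0y_0^2/c,$$
that is, $y_0^2\le Cc^3$. Since $y_0<1$, $\rho\ge2(1-c)$ and $c^{-c}\le2$,
$$\theta_0=2y_0^\rho\le2(Cc^3)^{1-c}\le C_1c^3.$$
After enlarging $C_1$, the bound $\theta_0\le C_1c^3$ holds for every admissible $c$, because $\theta_0\le1$.

If $\rho=2$, then every $c\in(0,1/2]$ is admissible, which would force $\theta_0=0$. So $\rho<2$, which means that $\gamma>1/2$. Taking $c=1-\rho/2=(2\gamma-1)/(2\gamma)\le2\gamma-1$ completes the proof. \hfill$\square$

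\section*{Appendix 2: Proof of Theorem 2}

We use the notation (\ref{par}), so that $1/2<a<1$ and $0<c<1/2$, and we let $\rho=2a$. Fix $\theta\le\lambda^8c^3$ and write $h=h_\theta=\sum_np_nt^n$. Define $\nu$ and $y$ through
$$\nu^{\rho}=\eps^2/\theta,\qquad y=n/\nu.$$
All constants, including those in $O(\cdot)$, are absolute, and $\lambda$ is taken small enough for the estimates to hold. Powers and roots are principal. Since $\theta\le(\mu\kappa^2)^2\le(\mu\kappa^2)^\rho$ and $c^{-c}\le2$, one has
\begin{equation}\label{sizes}
\kappa\le\lambda,\qquad\sqrt\theta\le\eps\le\lambda,\qquad1/\nu\le\kappa^2,\qquad\nu^{-a}\le2\lambda c.
\end{equation}
The function $G$ is holomorphic off $(-\infty,-\kappa]$ and preserves the upper and lower half-planes. From the formulas for $G$ and $J$,
\begin{equation}\label{GJ}
G'(u)=1+O(\lambda),\quad J'(u)=1+O(\lambda),\quad G''(u)=O(1)\qquad\mbox{for }\re u\ge-\kappa/2.
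\end{equation}
Let $Q(q)=1-G((1+\eps q)^{-1/a})$. Then $Q(0)=0$, and for $\eps|q|\le1/4$,
\begin{equation}\label{Q}
Q'(q)=\frac\eps a\big(1+O(\lambda+\eps|q|)\big),\qquad Q(q)=\frac{\eps q}a\big(1+O(\lambda+\eps|q|)\big).
\end{equation}
In this notation,
\begin{equation}\label{hQ}
h=Q\Big(\sqrt{1+\nu^{-\rho}\widetilde K}-1\Big).
\end{equation}
We treat bounded $y$ through a series expansion, and large $y$ through Cauchy's formula.

\begin{lemma}
Given $y_1>0$, if $\lambda$ is below a constant that depends only on $y_1$, then $p_n>0$ for $1\le n\le y_1\nu$.
\end{lemma}
{\sl Proof:} Since $p_1=\theta$, let $n\ge2$. Let $A_n(\sigma)=\Gamma(n+\sigma)/(\Gamma(\sigma)\,n!)$ be the coefficient of $t^n$ in $(1-t)^{-\sigma}$. It is non-decreasing in $n$ when $\sigma\ge1$ and non-increasing when $\sigma\le1$. It is asymptotic to $n^{\sigma-1}/\Gamma(\sigma)$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.

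The function $1/(d+\sqrt{d^2+D(1-t)/\kappa})$ has non-negative coefficients, because all the non-constant coefficients of its denominator are negative. By (\ref{J}), it follows that $z=(1-t)^{-a}g(t)$, where $g$ has non-negative coefficients, $g(0)=1$ and $g(1)=1+O(\lambda)$. Writing $[t^n]$ for the $n$-th coefficient, and using $2a\ge1$,
\begin{equation}\label{zc}
A_n(a)\le[t^n]z\le A_n(a)+O(\lambda),\qquad A_n(ja)\le[t^n]z^j\le g(1)^jA_n(ja)\quad(j\ge2).
\end{equation}
Coefficient by coefficient, $0\le(z-1)^2\le\widetilde K\le z^2$. Let $b_{n,k}=n^{1-k\rho}\,[t^n]\widetilde K^k$. Then
\begin{equation}\label{bnk}
b_{n,1}\ge n^{1-\rho}(n-1)A_n(a)^2\ge C^{-1},\qquad0\le b_{n,k}\le C^k/\Gamma(k\rho).
\end{equation}
The last bound holds because $b_{n,k}=0$ for $k>n$, while $A_n(k\rho)\le(3n)^{k\rho-1}/\Gamma(k\rho)$ for $k\le n$.

By (\ref{Q}) and Cauchy's estimates on $|x|<1$, the $k$-th coefficient of $(a/\eps)Q(\sqrt{1+x}-1)$ is $\binom{1/2}{k}+O(\lambda)$, uniformly in $k\ge1$. So (\ref{hQ}) gives
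\begin{equation}\label{series}
\frac{a\,\nu^\rho}{\eps\,n^{\rho-1}}\,p_n=\sum_{k\ge1}\left(\binom{1/2}{k}+O(\lambda)\right)y^{(k-1)\rho}\,b_{n,k}.
\end{equation}

Suppose that the lemma is false. Then there is a sequence of choices of $(\lambda,\gamma,\theta,n)$ with $p_n\le0$, along which $\lambda\to0$, $\rho\to\rho_*\in[1,2]$ and $y\to y_*\in[0,y_1]$.

If $y_*=0$, then by (\ref{bnk}) the first term of (\ref{series}) stays above a positive constant and the sum of the others tends to $0$, which is a contradiction.

If $y_*>0$, then $n=y\nu\to\infty$. For fixed $k$, $\widetilde K^k$ is a monic polynomial in $z$ of degree $2k$ with bounded coefficients, and (\ref{zc}) shows that $b_{n,k}\to1/\Gamma(k\rho_*)$. By (\ref{bnk}) and dominated convergence, the right side of (\ref{series}) tends to $y_*^{-\rho_*}S$, where
$$S=\sum_{k\ge1}\binom{1/2}{k}\frac{y_*^{k\rho_*}}{\Gamma(k\rho_*)}.$$
For $0<\alpha\le1$ there is a non-negative random variable with moments $k!/\Gamma(1+k\alpha)$, namely the one with the Mittag-Leffler law (Pollard, 1948), which is the constant $1$ when $\alpha=1$. Let $Z$ be this variable for $\alpha=\rho_*/2$. Let $U$ be an independent Beta$(1/2,1/2)$ variable, for which $(-1)^{k-1}E[U^{k-1}]=2k\binom{1/2}{k}$. Expanding the cosine in its series, which is absolutely integrable term by term, one finds that
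$$S=\frac{\rho_*}2\,E\left[\frac{1-\cos\big(y_*^{\rho_*/2}Z\sqrt U\big)}{U}\right]>0.$$
This is again a contradiction. \hfill$\square$

\begin{lemma}
The function $h$ is holomorphic on $\D$. It continues to $\{|t-1|\le1/(2\nu)\}\setminus[1,\infty)$, with continuous boundary values on each side of the slit, and
$$v(x)=\im h(1+x/\nu+i0)\ge0\qquad\mbox{for }0<x\le1/2.$$
Furthermore, for $y\ge1$,
\begin{equation}\label{cauchy}
p_n=\frac1{\pi\nu}\int_0^{1/2}v(x)\,(1+x/\nu)^{-n-1}dx+O\Big(\frac\eps\nu\,y^{-3/2}e^{-cy/2}\Big).
\end{equation}
\end{lemma}
{\sl Proof:} \emph{Step 1: the continuation.} Let $\Delta=\{|t|\le1+1/(2\nu)\}\setminus[1,\infty)$ and $u=1-t$. By (\ref{sizes}) and (\ref{GJ}), on $\Delta$ one has $J(u)=u(1+O(\lambda))$, and $\im J(u)$ has the sign of $\im u$. So $z$ is holomorphic there, with $|\arg z|<\pi a$, and $\im z$ has the sign of $\im t$. On the upper side of the slit, $\arg z=\pi a$. Let
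$$b=\sqrt{1-\theta},\qquad w=\nu^{-a}(z-1+\eps),$$
so that $1+\nu^{-\rho}\widetilde K=b^2+w^2$. On $\Delta$,
\begin{equation}\label{w}
w=(\nu u)^{-a}(1+O(\lambda))+O(\nu^{-a}),\qquad|w|\le C|\nu u|^{-a},\qquad|w'|\le C\nu|\nu u|^{-a-1}.
\end{equation}
In particular $|w|>1$ where $|\nu u|\le1/2$. Define
$$r=b\sqrt{1+w^2/b^2}\quad\mbox{for }|w|<b,\qquad r=w\sqrt{1+b^2/w^2}\quad\mbox{for }|w|>b.$$
Both expressions equal $\sqrt{b^2+w^2}$ when $\re w>0$. Hence they define a holomorphic function of $w$ off the semicircle $\Sigma=\{|w|=b,\ \re w\le0\}$. With $\zeta=1+\eps(r-1)$, on $[0,1)$ one has
\begin{equation}\label{hz}
h=Q(r-1)=1-G(\zeta^{-1/a}).
\end{equation}

We check that $\zeta\ne0$ and $|\arg\zeta|<\pi a$ throughout. Where $|w|\le b$, this holds because $\zeta=1+O(\lambda)$. Where $|w|>b$, one has $|r+w|>|w|$ and
$$r-w=\beta\,\overline{(r+w)},\qquad\beta=b^2/|r+w|^2<1.$$
Taking imaginary parts gives $\im r=\tau\,\im w$, with $\tau=(1-\beta)/(1+\beta)\in(0,1)$. So $r-\tau w$ is real, and $|r-\tau w|\le|r-w|+2\beta|w|\le3$. Since $\eps w=\sqrt\theta\,(z-1+\eps)$,
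\begin{equation}\label{zeta}
\zeta=\tau\sqrt\theta\,z+\chi,\qquad\mbox{with }\chi=1+O(\lambda)\mbox{ real and }0<\tau=1+O(|w|^{-2}).
\end{equation}
Thus $\arg\zeta$ lies between $0$ and $\arg z$. It follows that (\ref{hz}) continues $h$ holomorphically to $\Delta\setminus w^{-1}(\Sigma)$, with continuous boundary values on each side of the cuts and with $h\to1$ as $t\to1$. On the upper side of the real slit, $0<\arg\zeta<\pi a$. So $\im\zeta^{-1/a}<0$ there, and $v>0$.

\emph{Step 2: the two complex cuts.} The set $w^{-1}(\Sigma)$ is symmetric about the real axis, and it contains no real point because $w\ge-\nu^{-a}$ for real $t\in\Delta$. If $t\in\Delta$ has $\im t>0$ and $w(t)=be^{i\varphi}\in\Sigma$, with $\pi/2\le\varphi<\pi$, then
$$t=t(\varphi)=1-G\big((1-\eps+\nu^abe^{i\varphi})^{-1/a}\big).$$
By (\ref{sizes}) and (\ref{GJ}),
$$\nu\,(1-t(\varphi))=Be^{-i\varphi/a}+O(\lambda c),\qquad|t'(\varphi)|\le C/\nu,$$
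where $B=G'(0)b^{-1/a}=1+O(\lambda)$ is real. One must have $\varphi\le\pi a$. Indeed, otherwise $\arg z<\pi a$ would force $\varphi=\pi a+O(\lambda)$, and then $\nu(t-1)=1+O(\lambda)$ would put $t$ outside $\Delta$.

Write $\varphi=\pi/2+x$. For $\pi/2\le\varphi\le\pi a$,
$$-\cos(\varphi/a)=\sin\Big(\frac{\pi c}{2a}+\frac xa\Big)\ge c+\frac{2x}\pi.$$
Hence $\re t(\varphi)\ge1+0.6\,(c+x)/\nu$. This shows that the cuts lie outside $\D$, so that $h$ is holomorphic on $\D$, and that $|t(\varphi)|^{-n}\le e^{-y(c+x)/2}$.

On these cuts $|r|^2=|b^2+w^2|\le2x$, and by (\ref{Q}) the jump of $h$ across them is $O(\eps\sqrt x)$. Their contribution to Cauchy's integral for $p_n$ is therefore at most
$$\frac{C\eps}\nu\int_0^\infty\sqrt x\,e^{-y(c+x)/2}dx\le\frac{C\eps}\nu\,y^{-3/2}e^{-cy/2}.$$

\emph{Step 3: the outer circle.} On $|t|=1+1/(2\nu)$ one has $|t|^{-n}\le e^{-y/3}$. There $w$ and $r$ are bounded, by (\ref{w}), and so $|h|\le C\eps$. Choose an absolute constant $C_0\ge1$ such that $|w|\le b/2$ wherever $|\nu u|\ge C_0$.

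The part of the circle with $|\nu u|<C_0$ has length $O(1/\nu)$, and it contributes $O(\eps\nu^{-1}e^{-y/3})$. On the remaining arc,
$$|h'|\le C\eps\,|ww'/r|\le C\eps\nu|\nu u|^{-2},$$
and so the integral of $|h'|$ over it is $O(\eps)$. One integration by parts bounds the contribution of that arc by $C\eps n^{-1}e^{-y/3}$. For $y\ge1$, both contributions fit in the error term of (\ref{cauchy}), because $c/2<1/4$.

Cauchy's formula expresses $p_n$ as the sum of the contributions of the circle, of the complex cuts and of the real slit. The jump of $h$ across the real slit is $2iv$, which gives the integral in (\ref{cauchy}). \hfill$\square$

\begin{lemma}
Let $I(\xi)=\int_0^\xi v(x)\,dx$. There are absolute constants $M\ge2$ and $C_3$ such that, for small $\lambda$,
\begin{enumerate}
\item $I(\xi)\ge\eps\,\xi^{1/2}$ when $M\mu\le\xi\le1/M$, and
\item $I(\xi)\ge C_3^{-1}\lambda^{-1/2}\,\eps\,\xi^{3/2}$ when $8\kappa\mu\le\xi\le M\mu$.
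\end{enumerate}
\end{lemma}
{\sl Proof:} For the first bound, Cauchy's theorem on the slit disc of center $1$ and radius $\xi/\nu$ gives
$$I(\xi)=\frac\xi2\int_{-\pi}^\pi h\big(1-\xi e^{i\varphi}/\nu\big)\,e^{i\varphi}d\varphi.$$
On that circle, $w=\xi^{-a}e^{-ia\varphi}(1+O(\lambda))$ and $r-1=w+O(1)$. Both $\xi^a$ and $\eps\xi^{-a}=(\mu/\xi)^a$ are at most $M^{-1/2}$. So, by (\ref{Q}),
$$h=\frac\eps a\,\xi^{-a}e^{-ia\varphi}\big(1+O(\lambda+M^{-1/2})\big).$$
Take $M$ large and $\lambda$ small, so that the relative error is at most $1/4$. Since $\int_{-\pi}^\pi e^{ic\varphi}d\varphi=2\sin(\pi c)/c\ge4$,
$$I(\xi)\ge\frac{\eps\,\xi^c}{2a}\Big(4-\frac\pi2\Big)\ge\eps\,\xi^{1/2}.$$

For the second bound, let $t=1+x/\nu+i0$ with $4\kappa\mu\le x\le\mu/M$. By (\ref{zeta}),
$$\zeta=(\mu/x)^ae^{i\pi a}\big(1+O(\lambda+M^{-1/2})\big),\qquad0<\arg\zeta<\pi a.$$
So $j=\zeta^{-1/a}$ has $\im j<0$ and, after enlarging $M$, $\re j\le-x/(2\mu)$. Then $\re(1+j/\kappa)\le-x/(4\kappa\mu)$, and
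$$v(x)=-\im G(j)\ge-\frac{\kappa^2}D\,\im\sqrt{1+j/\kappa}\ge\frac14\,\kappa^{3/2}\mu^{-1/2}\sqrt x.$$
By (\ref{par}),
$$\kappa^{3/2}\mu^{-1/2}=\lambda^{-3/2}\mu^c\,\eps=\lambda^{2c-3/2}c^{c/2}\,\eps\ge\tfrac12\lambda^{-1/2}\eps.$$
Integrating over $[\xi/2,\xi]$ proves the bound for $8\kappa\mu\le\xi\le\mu/M$, a range that is not empty when $\lambda$ is small. Since $I$ is non-decreasing, the bound extends to $\xi\le M\mu$ at the cost of a factor $M^3$. \hfill$\square$

{\sl Proof of Theorem 2:} Let $y_1\ge M$ be a constant to be chosen. Take $\lambda$ so small that $C_3^{-1}\lambda^{-1/2}\ge y_1$ and $8\lambda^3\le\min(1/y_1,1/4)$. Then Lemma 7 gives
$$I(\xi)\ge y_1\,\eps\,\xi^{3/2}\qquad\mbox{for }8\kappa\mu\le\xi\le1/y_1.$$
For $y\ge y_1$, let $\xi=\max(1/y,8\kappa\mu)$, which lies in this range because $\kappa\mu=\lambda^3c$. For $0\le x\le\xi$,
$$(1+x/\nu)^{-n-1}\ge e^{-2y\xi}\ge e^{-2}e^{-cy/2}.$$
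Since $v\ge0$ and $\xi\ge1/y$, Lemma 6 yields
$$p_n\ge\Big(\frac{y_1}{\pi e^2}-C\Big)\frac\eps\nu\,y^{-3/2}e^{-cy/2},$$
where $C$ is the absolute constant in (\ref{cauchy}). Fix $y_1$ large enough to make this positive, and then take $\lambda$ small enough for Lemma 5 to apply with that $y_1$. Neither choice depends on $\gamma$ or on $\theta$.

Now $p_n>0$ for every $n\ge1$. Since $h$ is holomorphic on $\D$, with $h(0)=0$ and $h(1-)=1$, it is the pgf of a positive integer valued random variable. The remaining properties were checked in Section 3.2. \hfill$\square$

\section*{Bibliography}

\begin{description}

\item[] Athreya, K.B., Ney, P.E. (1972). \emph{Branching Processes}. Berlin, Springer.

\item[] Biggins, J.D., Bingham, N.H. (1991). Near-constancy phenomena in branching processes. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 110, 545-558.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{The Annals of Probability}, 24, 1476-1489.

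\item[] Dubuc, S. (1982). \'Etude th\'eorique et num\'erique de la fonction de Karlin-McGregor. \emph{Journal d'Analyse Math\'ematique}, 42, 15-37.

\item[] Karlin, S., McGregor, J. (1968). Embeddability of discrete time simple branching processes into continuous time branching processes. \emph{Transactions of the American Mathematical Society}, 132, 115-136.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641-652.

\item[] Pollard, H. (1948). The completely monotonic character of the Mittag-Leffler function $E_a(-x)$. \emph{Bulletin of the American Mathematical Society}, 54, 1115-1116.

\item[] Sagitov, S., Lindo, A. (2015). A special family of Galton-Watson processes with explosions. arXiv:1502.07538.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

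\item[] Shapiro, J.H. (1993). \emph{Composition Operators and Classical Function Theory}. New York, Springer.

\item[] Valero, J., Ginebra, J. (2024). On statistical model extensions based on randomly stopped extremes. arXiv:2412.15997.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\item[] Zolotarev, V.M. (1957). More exact statements of several theorems in the theory of branching processes. \emph{Theory of Probability and its Applications}, 2, 245-253.

\end{description}

\end{document}
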